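# Minimax Deblurring of Images With Edges Under Box-Car and Other Hard Apertures

Claude

*Autonomous unpublished manuscript*

*Abstract*—We determine the minimax rates for recovering an image and its edges in white noise after blurring by a known hard aperture. The aperture is any polygon, or any convex set with piecewise $C^3$ boundary, and its transfer function may vanish. The image is compactly supported. It is $C^s$ away from separated $C^\beta$ edges whose contrast is bounded below, with $s>1$ and $1<\beta\le s+1$. The apertures fall into three types, each with an explicit rate. Upper and lower bounds agree up to constants, except for a logarithm for polygons when $s=3\le\beta$. For $s=\beta<3$ the shape of the aperture does not affect the rate: the minimax squared error at noise level $\varepsilon$ is of order $\varepsilon^{2\beta/(2\beta+3)}$. For $s=\beta>3$, the disc is polynomially better than the box-car. The rates are attained with directional windows that cross the edge and run parallel to the rim of the aperture.

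*Index Terms*—Box-car blur, deblurring, directional local polynomial approximation (LPA), edge estimation, intersection of confidence intervals (ICI), minimax rate.

## I. INTRODUCTION

Let an image $y$, supported in the closed unit disc $\Omega$, be observed through a known point spread function (PSF) $v$:

$$dZ(x)=(v*y)(x)\,dx+\varepsilon\,dW(x),\qquad x\in\mathbb R^2. \tag{1}$$

Here $W$ is Gaussian white noise, and $\varepsilon^2$ corresponds to $1/n$ for $n$ pixels. We call $v$ a *hard aperture* if it drops abruptly to zero on the boundary of a set $K$. A square gives the box-car blur, a disc gives defocus, and a polygon models an iris diaphragm. For the box-car, the transfer function is

$$V(\lambda)=\int v(x)e^{-i\lambda\cdot x}dx=4\,\frac{\sin\lambda_1}{\lambda_1}\,\frac{\sin\lambda_2}{\lambda_2}. \tag{2}$$

It has infinitely many lines of zeros. Its envelope decays as $|\lambda|^{-2}$ in all directions except the two axes.

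Restoring an image with edges from box-car blur is a standard test of deblurring methods [11], [13]. Katkovnik, Egiazarian, and Astola [11] obtained very good results on it with narrow horizontal and vertical LPA windows and the ICI rule [5], [6]. Their analysis, however, assumes a smooth image and $|V(\lambda)|\asymp(1+|\lambda|)^{-\alpha}$. It covers neither the edges nor the PSF of that experiment, and the direction of the windows plays no part in it.

Minimax rates for images with edges are classical when there is no blur [12]. Candès and Donoho [3] found the exponent $4/5$ for $C^2$ edges in Radon data. Shearlet methods [16] and total variation estimators [4] have been developed for deconvolution. Goldenshluger and Zeevi [8] gave upper bounds for convex boundaries, assuming that $|V|$ is bounded below by a power. In one dimension, Neumann [15] and Goldenshluger, Tsybakov, and Zeevi [7] found the rates for a blurred jump and showed that the smoothness of the background matters. The zeros of the one-dimensional box-car are studied in [10] for periodic signals, and in [1] on the line.

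To our knowledge, the minimax rate for images with edges was not known for the box-car or any other hard aperture. We find it for the following three types.

- **Polygonal (P).** $K$ is a simple polygon, convex or not, and $v=a1_K$ with $a\in C^\infty(\mathbb R^2)$ positive.

For the other two types, $v=1_K$, where $K$ is a convex body that is not a polygon. Its boundary consists of finitely many closed regular $C^3$ arcs. An arc is *curved* if it is not a segment.

- **Round (R).** Every line is parallel to a tangent of a curved arc, endpoints included.
- **Mixed (M).** Some line is parallel to no such tangent.

For edge smoothness $\beta$ and intensity smoothness $s$, put

$$\kappa_1=2+\frac3\beta,\qquad \kappa_2=2+\frac4{s+1},\qquad \kappa_3=3+\frac{3-s}\beta,$$

$$\kappa=\begin{cases}\kappa_1&\text{for (R)},\\ \max(\kappa_1,\kappa_2)&\text{for (M)},\\ \max(\kappa_1,\kappa_2,\kappa_3)&\text{for (P)}.\end{cases} \tag{3}$$

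Let $s>1$ and $1<\beta\le s+1$, and let the edges be separated, with contrast bounded below. We prove that the minimax integrated squared error is of order $\varepsilon^{2/\kappa}$. The minimax Hausdorff error of the edge is of order $(\varepsilon^2\ln(1/\varepsilon))^{1/\kappa}$. A logarithmic gap remains for type (P) when $s=3\le\beta$.

For $s=\beta=2$, all these apertures give $\varepsilon^{4/7}$. Under an isotropic blur with decay $|\lambda|^{-2}$, no estimator does better than $\varepsilon^{1/2}$. Thus the box-car rate cannot be obtained from its worst-direction degree of ill-posedness.

Section II constructs the estimators, Section III states the results, and Section IV gives examples. All proofs are in the Appendix.

## II. DIRECTIONAL DEBLURRING

We write $(f,g)$ and $\|f\|$ for the $L^2$ inner product and norm, $\mathcal F$ for the Fourier transform, and $\langle\lambda\rangle=(1+|\lambda|^2)^{1/2}$. Constants, including those implied by $\lesssim$ and $\asymp$, depend only on the PSF, the image classes, and the fixed kernels.

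### A. LPA Windows

Fix an integer $m\ge s+1$. Let $g\in C_c^\infty(-1,1)$ be an LPA kernel of order $m$, so that $\int g=1$ and $\int t^jg=0$ for $1\le j\le m$. Put $g_h=h^{-1}g(\cdot/h)$ and $\varphi_h=g_h-g_{2h}$. Let $b\in C_c^\infty(-1,1)$ be even, with $b(0)=1$ and $\int_0^1u^jb(u)\,du=0$ for $0\le j\le m$.

A *frame* is an orthonormal coordinate system $(t,u)$ with origin in $\Omega$. To each frame we assign a probability measure $\pi$ on a fixed interval of slopes $[-\bar p,\bar p]$, $\bar p\ge1$.

- For (P), $\pi$ is the unit mass at a slope $p$ such that the line $t=pu$ is parallel to a side of $K$.
- For (R) and (M), $\pi$ is a translate of a fixed smooth density. Every line $t=pu$, with $p$ within a fixed distance $c>0$ of $\operatorname{supp}\pi$, is required to be parallel to a tangent of a curved arc.

This is possible because a polygon has two nonparallel sides, and the tangent directions of a curved arc fill an interval. For $h\le w\le1$, define the windows

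$$\Phi_h=g_h(t)g_h(u),\qquad \Xi_h=g_h(t)b(u/h),\qquad \Psi_{h,w}=b(u/w)\int\varphi_h(t-pu)\,\pi(dp). \tag{4}$$

For $\psi\in C_c^\infty(\mathbb R^2)$, let $\psi^\dagger$ be the function of least $L^2$ norm such that $(\psi^\dagger,v*f)=(\psi,f)$ for all $f\in L^2(\Omega)$. It exists by Proposition 1 below. Put $\sigma(\psi)=\|\psi^\dagger\|$. Then

$$Z(\psi):=\int\psi^\dagger dZ\sim N\big((y,\psi),\,\varepsilon^2\sigma^2(\psi)\big).$$

This is the usual linear functional strategy [1], [8].

### B. Idea of the Algorithm

A small displacement of an edge changes the image only near a curve. The spectrum of that change extends along whole lines, which cross the directions where $V$ decays slowly.

The window $\Psi_{h,w}$ selects those directions. For a polygon, it is a strip of width $h$ and length $w$, parallel to a side and transversal to the edge. It measures the component of the displacement at scale $h$ with standard deviation $O(\varepsilon h^{-3/2}w^{-1/2})$. A longer strip reduces the noise, but it collects a bias $O(wh^s)$ from the unknown intensity. We therefore choose a separate length at each scale and add the resulting windows.

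Let $\alpha=3/2$ for (R) and $\alpha=2$ otherwise. For a small noise level $\eta$, set

$$\delta=\eta^{2/\kappa},\qquad r=\eta^{1/(s+\alpha+1)},\qquad h_j=2^{-j}r,\qquad J=\min\{j\ge0:h_j^\beta\le\delta\}. \tag{5}$$

With a small constant $\bar w$, specified in Appendix C, put

$$w_j=\begin{cases}\min\{\bar w,\ (\eta^2h_j^{-2s-3})^{1/3}\}&\text{for (P)},\\ \bar w&\text{otherwise},\end{cases}\qquad \Theta_j=\Xi_r+\sum_{i=1}^j\Psi_{h_i,w_i}. \tag{6}$$

On the line $u=0$ the sum telescopes to an ordinary LPA kernel:

$$\Theta_j(t,0)=g_{h_j}(t). \tag{7}$$

### C. ICI Selection

Consider the windows (4) for all frames and all $\varepsilon\le h\le w\le1$. They belong to a family with finitely many bounded parameters that is Lipschitz in the Sobolev space $H^2$, with constant $\varepsilon^{-C}$. They therefore contain an $\varepsilon$-net $\mathcal W$ in $H^2$ with $|\mathcal W|\le\varepsilon^{-C'}$. Put $\Gamma^2=2\ln|\mathcal W|+4\ln(1/\varepsilon)$ and

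$$\mathcal C=\{f\in L^2(\Omega):\ |Z(\psi)-(f,\psi)|<\Gamma\varepsilon\sigma(\psi)\ \text{ for all }\psi\in\mathcal W\text{ with }\sigma(\psi)>0\}.$$

Let $\mathcal Y_1\supset\dots\supset\mathcal Y_I$ be image classes of the kind defined in Section III, and take $m$ large enough for all of them.

*Choose the largest $i$ for which $\mathcal C$ meets $\mathcal Y_i$, and take $\hat y=\hat f_0+\hat f_11_{\hat B}$ in this intersection.*

For measurability, take the first such element of a fixed countable dense subset of $\mathcal Y_i$. If all intersections are empty, take a fixed image in $\mathcal Y_1$. The rule combines ICI [6] with Nemirovski's multiscale fitting [14]; see also [4].

### D. Algorithm

*1) Basic Steps:* For a single known class, a one-step correction removes the logarithm introduced by $\Gamma$.

1. Generate an independent white noise $W'$. The observations $Z^{(1)}=Z+\varepsilon W'$ and $Z^{(2)}=Z-\varepsilon W'$ are independent, with noise level $\sqrt2\varepsilon$.
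2. Compute $\hat y$ from $Z^{(1)}$.
3. Use (5) and (6) with $\eta=\varepsilon$. At $x\in\partial\hat B$, take the frame whose $u$-axis is the outer normal, and compute
$$\hat u(x)=\frac{Z^{(2)}(\Theta_J)-(\hat y,\Theta_J)}{\hat f_1(x)}.$$
4. If $z$ is within $r$ of $\partial\hat B$, let $x$ be a nearest point of $\partial\hat B$, so that $z=(0,u)$ in its frame. Put $\tilde y(z)=\hat f_0(z)+\hat f_1(z)1\{u\le\hat u(x)\}$. Elsewhere put $\tilde y=\hat y$.

*2) Complexity:* Finding $\hat y$ is a nonconvex feasibility problem. We make no claim about its computational cost.

## III. ASYMPTOTIC THEORY

The Hölder norm $C^s$ bounds the derivatives of order less than $s$, and the Hölder constants of exponent $s-\lceil s\rceil+1$ of the highest ones. The class $\mathcal Y=\mathcal Y(\beta,s,L)$ consists of the images $y=f_0+f_11_B$ with the following properties.

1. The functions $f_0,f_1$ vanish outside $\Omega$ and have $C^s(\mathbb R^2)$ norm at most $L$.
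2. The set $B\subset\Omega$ is closed and nonempty. Each $x\in\partial B$ is the origin of a frame in which $B$ coincides with $\{u\le\gamma(t)\}$ on the square $|t|,|u|<1/L$. Here $\gamma(0)=\gamma'(0)=0$ and $\|\gamma\|_{C^\beta}\le L$.
3. The contrast satisfies $|f_1|\ge1/L$ on $\partial B$.

The set $B$ may have several components and holes. Throughout,

$$s>1,\qquad 1<\beta\le s+1. \tag{8}$$

The first result shows that, on compactly supported images, the zeros of $V$ can be filled in. For (P), let $e_l$ be unit vectors along the sides. For (R) and (M), let $\mathcal N$ be the set of vectors orthogonal to a tangent of a curved arc, so that $\mathcal N=\mathbb R^2$ for (R). Define

$$k(\lambda)=\begin{cases}\langle\lambda\rangle^{-1}\sum_l\langle\lambda\cdot e_l\rangle^{-1}&\text{for (P)},\\ \langle\lambda\rangle^{-3/2}1_{\mathcal N}(\lambda)+\langle\lambda\rangle^{-2}&\text{for (R), (M)}.\end{cases}$$

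**Proposition 1:** For all $f\in L^2(\Omega)$, $\|k\,\mathcal Ff\|\lesssim\|v*f\|$. Consequently $\psi^\dagger$ exists, and

$$\sigma(\psi)\lesssim\|\mathcal F\psi/k\|\lesssim\|\psi\|_{H^\alpha}. \tag{9}$$

Let $d_H$ denote Hausdorff distance. Call the case of type (P) with $s=3\le\beta$ *critical*.

**Theorem 1:** Let $v$ be of type (P), (R), or (M). Assume (8), and let $L\ge L_0(v,\beta,s)$. Outside the critical case, as $\varepsilon\to0$,

$$\inf_{\check y}\sup_{y\in\mathcal Y}E\|\check y-y\|^2\asymp\varepsilon^{2/\kappa}, \tag{10}$$

$$\inf_{\check S}\sup_{y\in\mathcal Y}E\,d_H(\check S,\partial B)\asymp\big(\varepsilon^2\ln(1/\varepsilon)\big)^{1/\kappa}. \tag{11}$$

The infima are over all estimators, and the rates are attained by $\tilde y$ and $\partial\hat B$. In the critical case the lower bounds are unchanged, and the upper bounds hold with an extra factor $\ln(1/\varepsilon)$.

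**Theorem 2:** Let $v$ be as above, and fix a finite nested list of classes satisfying (8). Simultaneously for every class $\mathcal Y$ in the list, with its own $\kappa$, the ICI estimate satisfies

$$\sup_{y\in\mathcal Y}E\big[\|\hat y-y\|^2+d_H(\partial\hat B,\partial B)\big]\lesssim\big(\varepsilon^2\ln(1/\varepsilon)\big)^{1/\kappa},$$

with an extra factor $\ln(1/\varepsilon)$ in the critical case.

By (3), the three types have the same exponent if and only if

$$s\ge\max\{\beta,\ 4\beta/3-1\}. \tag{12}$$

Each term of (3) comes from a different obstruction.

- The term $\kappa_1$ comes from fine ripples on the edge. It reflects the angular mean-square decay $|\lambda|^{-3/2}$ of $V$, which is common to all convex sets [17].
- The term $\kappa_2$ comes from coarser displacements masked by a smooth local change of intensity. It is a planar form of the effect found in [7].
- The term $\kappa_3$ is specific to polygons. It comes from fine ripples masked by long, faint streaks parallel to the sides of the aperture.

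## IV. EXAMPLES

The box-car is of type (P). So is $(1+|x|^2)^{-1}$ truncated to a square, the continuous version of the second PSF tested in [11]. Discs, ellipses, half-discs, and squares with rounded corners are of type (R). The lens cut out by two overlapping equal discs is of type (M).

**TABLE I.** Exponent of $\varepsilon$ in the minimax squared error (10)

| $(\beta,s)$ | Disc (R) | Lens (M) | Box-car (P) |
|---|---|---|---|
| $(2,2)$ | $4/7$ | $4/7$ | $4/7$ |
| $(2,3/2)$ | $4/7$ | $5/9$ | $8/15$ |
| $(4,4)$ | $8/11$ | $5/7$ | $5/7$ |
| $(4,5)$ | $8/11$ | $8/11$ | $8/11$ |

For $s=\beta>3$, the exponent is $2\beta/(2\beta+3)$ for type (R) and $(\beta+1)/(\beta+3)$ for the other two types. Rounding the corners of a square aperture therefore changes the exponent.

For the box-car with $s=\beta=2$, the finest windows in (6) are horizontal or vertical strips of width $\asymp\varepsilon^{2/7}$ and length $\asymp1$. This holds for oblique edges as well. Their orientation is the one used in [11], although our theorems do not assert optimality of that algorithm.

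## V. CONCLUSION

For the classes considered, the minimax exponent depends on the aperture only through its type, and under (12) it does not depend on the aperture at all. The logarithmic factor in the critical case is left open. We have not treated edges with corners or vanishing contrast, the range $\beta>s+1$, or circular convolution.

## APPENDIX

### A. Proof of Proposition 1

For $U$ on $\mathbb R^d$, $d\in\{1,2\}$, put $[U]_N=\sup_\mu\langle\mu\rangle^{-N}|U(\mu)|$. Suppose $U$ is the Fourier transform of a distribution supported in a fixed ball. If $\chi\in C_c^\infty$ equals one near that ball, then

$$U(\zeta)=(2\pi)^{-d}\int U(\mu)\,\mathcal F\chi(\zeta-\mu)\,d\mu,\qquad\zeta\in\mathbb C^d. \tag{13}$$

The next lemma is a form of the division argument of Ehrenpreis and Malgrange; see [9, Ch. XVI].

**Lemma 1:** For such $U$, suppose $0<[U]_2\le A[U]_3<\infty$. Then every entire $G$ satisfies

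$$[U]_3|G(0)|\le C_A\sup_{|\zeta|\le1}|U(\zeta)G(\zeta)|.$$

*Proof:* Normalize $[U]_3=1$. By (13), these functions $U$ form a normal family. No limit vanishes identically, since $\sup_{\langle\mu\rangle\le2A}|U(\mu)|\ge1$. A nonzero entire function is bounded away from zero on some circle of radius at most one, centered at $0$ in a complex line. By compactness, each $U$ has such a circle on which $|U|\ge1/C_A$. Apply the maximum principle to $G$ on the corresponding disc. ∎

Let $F=\mathcal Ff$. We show that

$$k(\lambda)|F(\lambda)|\lesssim\sup_{\zeta\in\mathbb C^2,\,|\zeta|\le1}|(VF)(\lambda+\zeta)|. \tag{14}$$

By (13), the right side is at most a constant times the convolution of $|VF|$ with $\langle\cdot\rangle^{-3}$. Young's inequality then gives $\|kF\|\lesssim\|v*f\|$. Hence $|(\psi,f)|\lesssim\|\mathcal F\psi/k\|\,\|v*f\|$, and the Riesz theorem gives (9).

*Polygons.* Green's formula and one further integration by parts give $|V|\lesssim k$. Since $k(\lambda+\mu)\lesssim\langle\mu\rangle^2k(\lambda)$, the function $U=V(\lambda+\cdot)$ has $[U]_2\lesssim k(\lambda)$.

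At a vertex $x_0$ with outgoing side directions $e,e'$, write $x=x_0+te+t'e'$. Put $\chi_1=\chi_0(t)\chi_0(t')/a$, where $\chi_0$ is an even smooth bump of small support, nonincreasing on $[0,\infty)$. Then

$$|\mathcal F(\chi_1v)(\lambda)|=c\,|X(\lambda\cdot e)X(\lambda\cdot e')|+O(\langle\lambda\rangle^{-3}),\qquad X(\xi)=\int_0^\infty\chi_0(t)e^{-i\xi t}dt.$$

The remainder occurs only at a reflex vertex. We have

$$i\xi X(\xi)=\int_0^\infty(-\chi_0'(t))(1-e^{-i\xi t})\,dt.$$

This has positive real part for $\xi\ne0$ and tends to $\chi_0(0)$ at infinity. Thus $|X(\xi)|\asymp\langle\xi\rangle^{-1}$.

Also $|\mathcal F(\chi_1v)(\lambda)|\lesssim[U]_3$, since $\mathcal F\chi_1$ decays rapidly. Using all vertices gives $[U]_3\gtrsim k(\lambda)$ for large $\lambda$. For bounded $\lambda$, this follows from $V(0)>0$. Lemma 1 gives (14).

*Convex apertures.* Write $\lambda=\rho\theta$ with $|\theta|=1$ and $\rho\in\mathbb R$. Let $\ell(t)$ be the length of the chord of $K$ on the line $\theta\cdot x=t+\min_K\theta\cdot x$. It is concave on its support $[0,T]$, where $T\asymp1$. Hence $\nu=-\ell''$ is a nonnegative measure on $(0,T)$.

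Regard $\ell''$ also as a distribution on $\mathbb R$. If $\phi$ is smooth and vanishes at $0$ and $T$, integration by parts gives

$$\ell''(\phi)=[\ell\phi']_0^T-\int_{(0,T)}\phi\,d\nu. \tag{15}$$

Taking $\phi=t(T-t)$ shows that $\int t(T-t)\,d\nu\le2|K|$.

Put $U(z)=\mathcal F(\ell'')(\rho+z)$. Apply (15) to $\phi=(e^{-2\pi it/T}-1)e^{-i(\rho+z)t}$. It gives $|U(z+2\pi/T)-U(z)|\lesssim1$ for real $z$, so

$$[U]_2\lesssim[U]_3+1. \tag{16}$$

The number $\ell''\big((T-t)^2e^{-i\rho t}\big)$ is a linear combination of $U(0),U'(0),U''(0)$ with bounded coefficients. By (13), it is $O([U]_3)$. We compute its real part from $\ell''((T-t)^2)=2|K|$ and (15), obtaining

$$[U]_3\gtrsim2|K|+\int(T-t)^2(1-\cos\rho t)\,d\nu(t). \tag{17}$$

In particular $[U]_3\gtrsim1$. By (16), Lemma 1 applies uniformly in $\lambda$.

If $\lambda\in\mathcal N$, choose the sign of $\theta$ so that it is an inner normal at a point of a curved arc. On at least one side of that point, the arc turns through an angle bounded below. Part of that side is therefore a convex graph $t=q(x)$, $0\le x\le x_1$, with $q(0)=q'(0)=0$, $q'(x_1)\gtrsim1$, and bounded $C^3$ norm.

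The function $\ell$ is locally the inverse of $q$ plus a concave function. So $\nu$ dominates the image under $q$ of the measure $q''(q')^{-2}dx$ on $\{q'>0\}$.

Put $\tau=A|\rho|^{-1/2}$. For large $|\rho|$, the interval $I=\{\tau\le q'\le2\tau\}$ has mass $1/(2\tau)$, and $q\le T/2$ on it. The supremum and variation of $q''/(q')^3$ on $I$ are $O(\tau^{-3})$. Integration by parts gives

$$\Big|\int_I\cos(\rho q)\frac{q''}{(q')^2}\,dx\Big|\le\frac C{|\rho|\tau^3}=\frac C{A^2\tau}.$$

For a large fixed $A$, (17) now yields $[U]_3\gtrsim\langle\rho\rangle^{1/2}$.

Thus $[U]_3\gtrsim\langle\rho\rangle^2k(\lambda)$ for all $\lambda$. Moreover, $|U(z)|\lesssim\langle\rho\rangle^2|V(\lambda+z\theta)|$ for complex $|z|\le1$. Lemma 1 with $G(z)=F(\lambda+z\theta)$ proves (14). ∎

### B. Variance and Bias of the Windows

Put

$$\bar\sigma(\Phi_h)=h^{-\alpha-1},\qquad\bar\sigma(\Xi_h)=h^{-\alpha},\qquad\bar\sigma(\Psi_{h,w})=h^{-3/2}w^{-1/2}.$$

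Let $\bar\sigma(\Theta_j)$ be the sum of these values over the terms of (6).

**Lemma 2:** Each window (4) satisfies $\sigma(\psi)\lesssim\bar\sigma(\psi)$.

*Proof:* For $\Phi_h$ and $\Xi_h$, use (9) and scaling. For $\Psi=\Psi_{h,w}$, in the coordinates of the frame,

$$\mathcal F\Psi(\lambda)=\mathcal F\varphi_1(h\lambda_1)R(\lambda),\qquad R(\lambda)=\int w\,\mathcal Fb\big(w(\lambda_2+p\lambda_1)\big)\,\pi(dp).$$

For (P), put $\xi=\lambda_2+p\lambda_1$. Then

$$1/k\lesssim\langle\lambda\rangle\langle\xi\rangle\lesssim(hw)^{-1}\langle h\lambda_1\rangle\langle w\xi\rangle^2.$$

Therefore $\|\mathcal F\Psi/k\|\lesssim(hw)^{-1}(w/h)^{1/2}$, as required.

For (R) and (M), $R$ is the Fourier transform in $u$ of $b(u/w)\mathcal F\pi(u\lambda_1)$. Hence $\int|R|^2d\lambda_2\lesssim|\lambda_1|^{-1}$. The cone where $-\lambda_2/\lambda_1$ is within $c$ of $\operatorname{supp}\pi$ lies in $\mathcal N$, and $|\lambda|\lesssim|\lambda_1|$ on it. Since $\mathcal F\varphi_1(0)=0$, its contribution to $\|\mathcal F\Psi/k\|^2$ is

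$$\lesssim\int|\mathcal F\varphi_1(h\lambda_1)|^2\langle\lambda_1\rangle^3|\lambda_1|^{-1}d\lambda_1\lesssim h^{-3}.$$

Outside this cone, $|R|\lesssim w\langle w\lambda\rangle^{-3}$, so $|R|^2/k^2\lesssim w^{-4}|\lambda|^{-2}$. The contribution is $O(w^{-4})$. Both contributions are $O(h^{-3}w^{-1})$. ∎

Put $\bar\delta=\delta\ln(1/\eta)$ in the critical case and $\bar\delta=\delta$ otherwise. From (3) and (8), $\kappa\ge2+2\alpha/(s+1)$ and $\kappa\beta\le2(s+\alpha+1)$. Hence, for small $\eta$,

$$r^{s+1}\le\delta\le r^\beta,\qquad h_J\asymp\delta^{1/\beta},\qquad \eta\le h_j\le r\le w_j\quad(j\le J). \tag{18}$$

**Lemma 3:** Let $\|q\|_{C^s}\le4L$, and let $\Pi$ be either half-plane $\{\pm u>0\}$. For $j\le J$,

$$\eta\,\bar\sigma(\Theta_j)+\Big|\int_\Pi q\,\Theta_j\Big|\lesssim\bar\delta.$$

*Proof:* The one-sided moments of $b$ give $|\int_\Pi q\,\Xi_r|\lesssim r^{s+1}$. Also $\eta r^{-\alpha}=r^{s+1}$. The moments of $\varphi_h$, used on each line $u=\text{const}$, give $|\int_\Pi q\,\Psi_{h,w}|\lesssim wh^s$.

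If $\pi$ is smooth, the last bound improves. The function $q_u(t)=\int q(t+pu,u)\,\pi(dp)$ is a mollification at scale $|u|$, so $|q_u^{(m+1)}|\lesssim|u|^{s-m-1}$. Therefore

$$\Big|\int_\Pi q\,\Psi_{h,w}\Big|\lesssim\int\min\{h^s,\ h^{m+1}|u|^{s-m-1}\}\,du\lesssim h^{s+1}.$$

For (R) and (M), the total is $O(r^{s+1}+\eta h_J^{-3/2})$. This is $O(\delta)$ by (18) and $\kappa\ge\kappa_1$.

For (P), the choice (6) gives

$$w_ih_i^s+\eta h_i^{-3/2}w_i^{-1/2}\lesssim\eta h_i^{-3/2}+(\eta^2h_i^{s-3})^{1/3}.$$

It remains to sum the last term.

- If $s<3$, the sum is dominated by $i=J$. It is $O(\delta)$ because $\kappa\ge\kappa_3$.
- If $s>3$, it is $O\big((\eta^2r^{s-3})^{1/3}\big)=O(r^{s+1})$.
- If $s=3$, it equals $J\delta^{\kappa/3}$. Here $\kappa\ge3$, with strict inequality when $\beta<3$. ∎

### C. Comparison of Two Images

Put $\beta_0=\min(\beta,2)$. Let $y,y^\circ\in\mathcal Y$, and suppose $D=d_H(\partial B,\partial B^\circ)$ is small. Fix $x\in\partial B$ and its frame.

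Some $x^\circ\in\partial B^\circ$ is within $D$ of $x$. Over a length $D^{1/\beta_0}$, the two curves stay within $O(D)$ of each other and of their respective tangents. The tangents at $x$ and $x^\circ$ therefore make an angle $O(D^{1-1/\beta_0})$.

Consequently, there is a constant $\rho_0>0$ such that, on the square $|t|,|u|<\rho_0$, the edges are graphs $\gamma,\gamma^\circ$ with bounded $C^\beta$ norms and

$$|\gamma'|\le1/(4\bar p),\qquad|\gamma-\gamma^\circ|\le2D.$$

We take $\bar w=\rho_0/(2\bar p)$, so that $\Theta_j$ is supported in this square.

Let $f_+$ and $f_-$ be the functions, among $f_0$ and $f_0+f_1$, that equal $y$ above and below $\gamma$. Define $f^\circ_\pm$ in the same way. Put $q_\pm=f_\pm-f_\pm^\circ$ and $\Delta=f_-^\circ-f_+^\circ$. Then $|\Delta(x)|\ge1/(2L)$, and on the square

$$y-y^\circ=q_+1_{u>\gamma}+q_-1_{u<\gamma}+\Delta\,(1_{u<\gamma}-1_{u<\gamma^\circ}). \tag{19}$$

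Let $Q$ be the maximum of $|q_\pm|$ within distance $10r$ of $x$.

**Lemma 4:** If $j\le J$ and $D\le h_j$, then

$$\big|(y-y^\circ,\Theta_j)+\Delta(x)\gamma^\circ(0)\big|\lesssim\bar\delta+h_j^\beta+Qr^{\beta_0}+D\big(r^{\beta_0-1}+D/h_j\big).$$

*Proof:* Let $\psi$ be a term of $\Theta_j$, with scale $h$. Then $|\psi|\lesssim h^{-1}$, $|\nabla\psi|\lesssim h^{-2}$, and $|t|\le2h+\bar p|u|$ on its support.

At points of the support with $|u|\le|\gamma(t)|$, we have $|t|\le3h$ and $|u|\lesssim h^{\beta_0}$. Replacing $\gamma$ by zero in the first two terms of (19) thus changes their integral against $\psi$ by $O(Qh^{\beta_0})$. After this replacement, their integral against $\Theta_j$ is $O(\bar\delta)$ by Lemma 3.

At points of the support between the two graphs, $|t|\lesssim h$ and $|u|\lesssim h^{\beta_0}+D$. This region has area $O(hD)$, and $\Delta$ is Lipschitz. The last term of (19) therefore contributes

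$$\Delta(x)\int\psi(t,0)(\gamma-\gamma^\circ)(t)\,dt+O\big(D(h^{\beta_0-1}+D/h)\big).$$

Sum over the scales. The errors form geometric series. By (7), the main terms add up to

$$\Delta(x)\int g_{h_j}(\gamma-\gamma^\circ)\,dt=-\Delta(x)\gamma^\circ(0)+O(h_j^\beta).\qquad∎$$

**Lemma 5:** Let $y,y^\circ\in\mathcal Y$ be arbitrary. Suppose $|(y-y^\circ,\psi)|\lesssim\eta\bar\sigma(\psi)$ for all windows (4) with $h\ge\eta$. For small $\eta$:

1. $D\lesssim\bar\delta$;
2. $Q\lesssim r^s$ at every $x\in\partial B$;
3. $|y-y^\circ|\lesssim r^s$ outside the $2D$-neighborhood of $\partial B$.

*Proof:* At a point farther than $2h$ from both edges, the window $\Phi_h$ gives

$$|y-y^\circ|\lesssim h^s+\eta h^{-\alpha-1}. \tag{20}$$

First take $h=r^{5/4}$. The right side tends to zero, since $s>(\alpha+1)/4$. Suppose some $x\in\partial B$ is farther than $6h$ from $\partial B^\circ$. Between the points $(0,\pm3h)$ of its frame, $y$ changes by at least $1/L-O(h)$, while $y^\circ$ changes by $O(h)$. This contradicts (20). By symmetry, $D\le6r^{5/4}=o(r)$.

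Next take $h=r$ in (20). It gives $|q_\pm|\lesssim r^s$ on the discs of radius $r$ centered at $(0,\pm5r)$, respectively. Taylor's formula and the equivalence of norms on polynomials of bounded degree extend this bound to distance $10r$ from $x$. This proves 2. Together with (19) and (20), it also proves 3.

By Lemma 3, $|(y-y^\circ,\Theta_j)|\lesssim\bar\delta$. Also $\operatorname{dist}(x,\partial B^\circ)\le|\gamma^\circ(0)|$ and $Qr^{\beta_0}\lesssim\delta$. Apply Lemma 4 at every $x$, and then exchange the two images. For some $C\ge1$,

$$D\le C(\bar\delta+h_j^\beta)+CD\big(r^{\beta_0-1}+D/h_j\big)\qquad\text{whenever }D\le h_j.$$

If $D\le h_j/(4C)$ and $\eta$ is small, this gives $D\le2C(\bar\delta+h_j^\beta)$. The right side is at most $h_{j+1}/(4C)$, because $\delta\lesssim h_j^\beta$, $h_j\le r$, and $\beta>1$. The induction starts at $j=0$, since $D=o(r)$. At $j=J$ it proves 1. ∎

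### D. Upper Bounds

Each edge is covered by a bounded number of Lipschitz graphs. Its $t$-neighborhood in $\Omega$ therefore has area $O(t)$.

*Proof of Theorem 2 and of the upper bound in (11).* By the Gaussian tail bound, $y\in\mathcal C$ with probability at least $1-\varepsilon^2$. The losses are bounded, so the complementary event is negligible.

If $y\in\mathcal C\cap\mathcal Y_i$, nesting gives $\hat y\in\mathcal C\cap\mathcal Y_i$. The net property, (9), and Lemma 2 show that the hypothesis of Lemma 5 holds with $\eta=\Gamma\varepsilon$. Thus $D\lesssim\bar\delta$ and $\|\hat y-y\|^2\lesssim D+r^{2s}\lesssim\bar\delta$. Finally, $\Gamma^2\asymp\ln(1/\varepsilon)$. ∎

*Proof of the upper bound in (10).* Now use the scales for $\eta=\varepsilon$, and let $\Lambda$ be a sufficiently large fixed power of $\ln(1/\varepsilon)$. Condition on $Z^{(1)}$, on the event $y\in\mathcal C$. Lemma 5, applied at the noise level of the pilot to the pair $(\hat y,y)$, gives

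$$D\lesssim\Lambda\delta=o(h_J),\qquad Q\lesssim\Lambda r^s.$$

It also gives $|\hat y-y|\lesssim\Lambda r^s$ farther than $r$ from $\partial\hat B$.

Apply Lemma 4 to this pair with $j=J$. Here $\gamma^\circ$ is the true edge in the frame at $x\in\partial\hat B$. The terms containing $Q$ or $D$ are $o(\delta)$, and $\Delta(x)=\hat f_1(x)+O(Q)$. So $\hat u(x)-\gamma^\circ(0)$ has conditional mean $O(\bar\delta)$. By Lemmas 2 and 3, its conditional standard deviation is also $O(\bar\delta)$.

At $z=(0,u)$, the error of $\tilde y$ is at most $Q$ unless $u$ lies between $\hat u(x)$ and $\gamma^\circ(0)$. In that event, $|\hat u(x)-\gamma^\circ(0)|\ge\operatorname{dist}(z,\partial B)$. Chebyshev's inequality gives

$$E\|\tilde y-y\|^2\lesssim\varepsilon^2+\Lambda^2r^{2s}+\int_\Omega\min\Big\{1,\frac{\bar\delta^2}{\operatorname{dist}(z,\partial B)^2}\Big\}dz\lesssim\bar\delta,$$

where we used $s>1$ and (18). Averaging over $W'$ removes the randomization without increasing the risk. ∎

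### E. Lower Bounds

The Kullback–Leibler divergence in (1) is $\|v*(y-y^\circ)\|^2/(2\varepsilon^2)$. We use two standard results.

- *Assouad's lemma* [19, Lemma 24.3]. Let $y_\omega$, $\omega\in\{0,1\}^N$, have squared distances at least $d_0$ times the Hamming distances. If the divergences between neighbors are bounded, the minimax squared error is $\gtrsim Nd_0$.
- *Multiple testing bound* [18, Th. 2.5]. Let $N+1\ge3$ hypotheses be pairwise at distance at least $d_0$. If their divergences from the first are at most $(\ln N)/10$, the minimax expected distance is $\gtrsim d_0$.

*The edges.* Choose a frame at the center of $\Omega$. For (P) and (M), take the $t$-axis parallel to no tangent of any side or arc of $K$. This is possible for (M) because the tangent directions of the curved arcs form a proper closed set.

Fix a smooth set $B_0\subset\{|x|<1/2\}$ that coincides with $\{u\le0\}$ for $|t|,|u|<1/8$. Fix $f_1\in C_c^\infty(\Omega)$ equal to one for $|x|\le3/4$.

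Let $\vartheta$ be a real Schwartz function with $\vartheta(0)=1$ and spectrum in $c_0/2\le|\xi|\le c_0$, where $c_0$ is small. Let $t_i=iMh$ range over $[-1/32,1/32]$, so that there are $N\asymp1/h$ points. Let $\chi$ be a smooth cutoff supported in $|t|<1/10$ and equal to one for $|t|\le1/16$. Define $B_\omega$ by replacing the straight part of $\partial B_0$ by

$$\gamma_\omega(t)=\delta\chi(t)\sum_i\omega_i\vartheta\big((t-t_i)/h\big).$$

In this section $\delta$ is a free small parameter, and $h$ is a positive power of $\delta$ with $\delta\le h^\beta$. Thus $\|\gamma_\omega\|_{C^\beta}\lesssim1$.

For a large fixed $M$, $\omega_i\ne\omega_i'$ implies $|\gamma_\omega-\gamma_{\omega'}|\ge\delta/4$ on an interval of length $\asymp h$ about $t_i$. For $\omega\ne\omega'$, it follows that

$$|B_\omega\triangle B_{\omega'}|\gtrsim\delta h\sum_i|\omega_i-\omega_i'|,\qquad d_H(\partial B_\omega,\partial B_{\omega'})\gtrsim\delta. \tag{21}$$

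Let $\mu_i$ be the signed measure $\delta\vartheta((t-t_i)/h)\,dt$ on the line $u=0$. Every aperture considered satisfies

$$\|v(\cdot-x)-v\|\lesssim|x|^{1/2}. \tag{22}$$

Suppose $\omega,\omega'$ differ only at $i$, with $\omega_i=1$. Then $1_{B_\omega}-1_{B_{\omega'}}$ is turned into $\chi\mu_i$ by moving a total mass $O(\delta h)$ through distances $O(\delta)$. The mass of $(1-\chi)\mu_i$ is smaller than any power of $\delta$. By (22) and Minkowski's inequality,

$$\|v*(1_{B_\omega}-1_{B_{\omega'}}-\mu_i)\|^2\lesssim\delta^3h^2. \tag{23}$$

*The exponent $\kappa_1$.* Take $h=\delta^{1/\beta}$ and $y_\omega=f_11_{B_\omega}$. Since $\mu_i$ has integral zero, (22) gives $\|v*\mu_i\|\lesssim\delta h^{3/2}$. With (23), neighbors satisfy

$$\|v*(y_\omega-y_{\omega'})\|^2\lesssim\delta^2h^3=\delta^{\kappa_1}.$$

*The exponents $\kappa_2$ and $\kappa_3$.* Make one of the following choices:

- $h=w=\delta^{1/(s+1)}$, for (M) or (P);
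- $h=\delta^{1/\beta}$ and $w=h^{\beta-s}$, for (P) with $s<\beta$.

If $s\ge\beta$, then $\kappa_3\le\kappa_1$ and the second choice is not needed. In both cases $h\le w$, $\delta=wh^s$, and $w$ is a positive power of $\delta$.

Let $\varrho$ be a real Schwartz function with $\mathcal F\varrho=1$ on $[-1,1]$. Let $A_e$ denote convolution with $w^{-1}\varrho(\cdot/w)$ along the direction $e$. For (P), put $A=I-\prod_l(I-A_{e_l})$, where $I$ is the identity. For (M), put $A=A_e$ with $e$ along the $u$-axis. Define

$$y_\omega=f_1\Big(1_{B_\omega}-A\sum_i\omega_i\mu_i\Big).$$

Use affine coordinates $(t',u')$ along the $t$-axis and $e$. In them, $A_e\sum_i\omega_i\mu_i$ is a constant times

$$\frac\delta w\,\varrho(u'/w)\sum_i\omega_i\vartheta\big((t'-t_i)/h\big).$$

Its $C^s$ norm is $O(\delta/(wh^s))=O(1)$, and its supremum is $O(h^s)$. Further factors $A_{e_l}$ preserve these bounds. Hence $y_\omega\in\mathcal Y$ for $L\ge L_0$, and $|y_\omega-y_{\omega'}|\ge1/2$ on $B_\omega\triangle B_{\omega'}$.

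Note that $|\mathcal F\mu_i|=\delta h|\mathcal F\vartheta(h\lambda_1)|$. For (P), the bound $|V|\lesssim k$ gives

$$\|v*(I-A)\mu_i\|^2\lesssim\delta^2h^2\sum_l\int_{|\lambda\cdot e_l|\ge1/w}\frac{|\mathcal F\vartheta(h\lambda_1)|^2}{\lambda_1^2(\lambda\cdot e_l)^2}\,d\lambda\lesssim\delta^2h^3w,$$

because $\lambda_1$ and $\lambda\cdot e_l$ are independent coordinates.

For (M), the spectrum of $(I-A)\mu_i$ lies in $|\lambda_1|\le c_0/h$, $|\lambda_2|\ge1/h$. For small $c_0$, the cone $|\lambda_1|\le c_0|\lambda_2|$ contains no normal of any boundary arc. Green's formula and integration by parts give $|V|\lesssim|\lambda|^{-2}$ there. So $\|v*(I-A)\mu_i\|^2\lesssim\delta^2h^4=\delta^2h^3w$ again.

The tail $(1-f_1)A\mu_i$ is smaller in $L^2$ than any power of $\delta$. Since $\delta\le hw$, the bound (23) is also $O(\delta^2h^3w)$. Neighbors therefore satisfy

$$\|v*(y_\omega-y_{\omega'})\|^2\lesssim\delta^2h^3w.$$

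This equals $\delta^{\kappa_2}$ for the first choice and $\delta^{\kappa_3}$ for the second.

*Completion.* Select the construction whose exponent is $\kappa$. With $\delta^\kappa=\varepsilon^2$, Assouad's lemma and (21) give squared error $\gtrsim N\delta h\asymp\delta$.

With $\delta^\kappa=c\,\varepsilon^2\ln(1/\varepsilon)$ and small $c$, apply the multiple testing bound to $\omega=0$ and the $N$ unit vectors. Since $\ln N\asymp\ln(1/\varepsilon)$, the Hausdorff error is $\gtrsim\delta$. This completes the proof of Theorem 1. ∎

*The isotropic comparison in Section I.* Suppose instead that $|V|\lesssim\langle\lambda\rangle^{-2}$ everywhere, and use the construction for $\kappa_1$. Plancherel's identity gives $\|v*\mu_i\|^2\lesssim\delta^2h^4$. It also improves the right side of (22) to $|x|\ln^{1/2}(1/|x|)$ for small $x$. The bound (23) then becomes $\delta^4h^2\ln(1/\delta)=o(\delta^2h^4)$. Assouad's lemma gives squared error $\gtrsim\varepsilon^{\beta/(\beta+2)}$, which is $\varepsilon^{1/2}$ for $\beta=2$.

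## REFERENCES

[1] D. Belomestny and A. Goldenshluger, "Density deconvolution under general assumptions on the distribution of measurement errors," *Ann. Stat.*, vol. 49, pp. 615–649, 2021.

[2] L. Brandolini and G. Travaglini, "Irregularities of distribution and geometry of planar convex sets," arXiv:2104.12017, 2021. The reduction to the concave chord function in Appendix A follows this paper and [17].

[3] E. J. Candès and D. L. Donoho, "Recovering edges in ill-posed inverse problems: Optimality of curvelet frames," *Ann. Stat.*, vol. 30, pp. 784–842, 2002.

[4] M. del Álamo and A. Munk, "Total variation multiscale estimators for linear inverse problems," arXiv:1905.08515, 2019.

[5] A. Goldenshluger, "On pointwise adaptive nonparametric deconvolution," *Bernoulli*, vol. 5, pp. 907–925, 1999.

[6] A. Goldenshluger and A. Nemirovski, "On spatial adaptive estimation of nonparametric regression," *Math. Meth. Stat.*, vol. 6, pp. 135–170, 1997.

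[7] A. Goldenshluger, A. Tsybakov, and A. Zeevi, "Optimal change-point estimation from indirect observations," *Ann. Stat.*, vol. 34, pp. 350–372, 2006.

[8] A. Goldenshluger and A. Zeevi, "Recovering convex boundaries from blurred and noisy observations," *Ann. Stat.*, vol. 34, pp. 1375–1394, 2006.

[9] L. Hörmander, *The Analysis of Linear Partial Differential Operators II*. Berlin: Springer, 1983.

[10] I. M. Johnstone and M. Raimondo, "Periodic boxcar deconvolution and Diophantine approximation," *Ann. Stat.*, vol. 32, pp. 1781–1804, 2004.

[11] V. Katkovnik, K. Egiazarian, and J. Astola, "A spatially adaptive nonparametric regression image deblurring," *IEEE Trans. Image Process.*, vol. 14, pp. 1469–1478, 2005.

[12] A. P. Korostelev and A. B. Tsybakov, *Minimax Theory of Image Reconstruction*. New York: Springer, 1993.

[13] R. Neelamani, H. Choi, and R. G. Baraniuk, "ForWaRD: Fourier-wavelet regularized deconvolution for ill-conditioned systems," *IEEE Trans. Signal Process.*, vol. 52, pp. 418–433, 2004.

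[14] A. Nemirovski, "Nonparametric estimation of smooth regression functions," *Soviet J. Comput. Syst. Sci.*, vol. 23, no. 6, pp. 1–11, 1985.

[15] M. H. Neumann, "Optimal change-point estimation in inverse problems," *Scand. J. Stat.*, vol. 24, pp. 503–521, 1997.

[16] V. M. Patel, G. R. Easley, and D. M. Healy, "Shearlet-based deconvolution," *IEEE Trans. Image Process.*, vol. 18, pp. 2673–2685, 2009.

[17] A. N. Podkorytov, "The asymptotic of a Fourier transform on a convex curve," *Vestnik Leningrad Univ. Math.*, vol. 24, pp. 57–65, 1991.

[18] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. New York: Springer, 2009.

[19] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge, U.K.: Cambridge Univ. Press, 1998.
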